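# Nearly Logarithmic Depth Is Necessary for In-Context Gradient Descent with Arbitrary Causal Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the depth cost of in-context gradient descent survive softmax, MLPs and positional encodings? Li et al. [2026] proved that unmasked linear attention computes $k$ updates at depth $\Theta(\log k)$, and left causal and softmax models open. We prove unconditional lower bounds for causal Transformers with arbitrary attention kernels, MLPs, positional encodings and real weights. To compute the prediction after $k\ge d$ updates in dimension $d$, a model with $L$ layers, attention width $m\ge d$ and $T$ output tokens needs $T\lceil100L^3m/d\rceil^{L+2}\ge d$. At near-linear width and polynomial $k$, this forces depth $\Omega(\log k/\log\log k)$. For Chebyshev step sizes, the same depth is needed to approximate the prediction to polylogarithmically many bits, with no regularity assumption on the network. For attention-only linear models with $H$ heads and $k\le d/2$, we determine the causal depth to be $\Theta(\log k+k/H)$. With a bounded number of heads, the mask therefore raises the depth from logarithmic to linear.

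## 1 Introduction

A Transformer trained on regression prompts can fit a new linear function during its forward pass [Garg et al., 2022]. A standard explanation is that its layers carry out gradient descent (GD) on the demonstrations [von Oswald et al., 2023]. Li et al. [2026] determined the depth this takes in attention-only linear models. Their lower bound holds because such a layer at most triples polynomial degree.

That argument stops working after one softmax or normalization layer. Positional encodings also let tokens divide the work among themselves, and a large MLP can perform a long computation inside one token. *Does the GD endpoint still require growing depth in a decoder that has all these resources?*

**Our result.** It does, when the width is close to the input dimension. We assume only that attention is causal and that each token receives a limited number of coordinates from it per layer. The resulting bound is within a factor $\log\log k$ of the linear-attention law. It concerns a single scalar prediction and holds on every open set of prompts.

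The proof replaces degree by a mixed derivative. Split the end of the prompt into $L$ blocks whose sizes grow geometrically toward the beginning. Each block has perturbations that no later token can detect. Information from the start of the prompt passes through at most $L-1$ of these blocks on its way to the output. Its joint derivative along all $L$ perturbations is therefore zero. We show that the perturbations can be chosen to make this derivative nonzero for GD.

**Contributions.**

❶ **A depth, width and chain-of-thought tradeoff.** We bound exact computation by every smooth decoder. For standard architectures, the bound also covers arbitrarily accurate approximation with unbounded weights.

❷ **A lower bound at finite precision.** For GD with Chebyshev step sizes, the depth bound holds at polylogarithmic precision, even if all the network's maps are discontinuous.

❸ **The exact order of causal depth for linear attention.** Matching bounds of order $\log k+k/H$ separate masked from unmasked attention exponentially.

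## 2 Background and Motivation

### 2.1 Background

**Optimization in the forward pass.** Transformers can implement second-order regression methods [Fu et al., 2024, Vladymyrov et al., 2024], and can spend one generated token per GD update [Huang et al., 2025]. Gatmiry et al. [2024] give a depth lower bound logarithmic in the condition number for attention-only models with linear or ReLU scores. Ding et al. [2024] show that a causal mask turns one standard GD construction into an online algorithm. Their analysis fixes the weights.

**Lower bounds for general architectures.** The logarithmic bound of Sanford et al. [2024] for multi-hop induction rests on a conjecture. The closest unconditional result is due to Chen, Peng and Wu [2024]. For a discrete composition task on $n$ tokens, they exclude $L$-layer decoders whose width times precision is at most $n^{2^{-4L}}$. We take from them the use of blocks of growing size and the view of causal attention as communication between blocks.

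**Borrowed tools.** Abelson [1980] bounded real-valued communication by the rank of a mixed Hessian, and our derivative criterion is a multiparty counterpart. Our adjoint variables are those of reverse-mode differentiation [Baur and Strassen, 1983]. The finite-precision proof uses the Cauchy–Schwarz method of Babai, Nisan and Szegedy [1992]. Appendix C uses a standard singular-locus argument, as in Kumar [2019].

### 2.2 The Gap and Our Motivation

**The gap.** The regression bounds above restrict the network's nonlinearities. The bound of Chen et al. requires finite precision and a width far below the context length, and it reaches only doubly logarithmic depth. A regression token already has $d$ coordinates, comparable to the length of the whole prompt.

**Our motivation.** A long GD run depends on many powers of the covariance. Through these powers, $n$ demonstrations can affect the prediction in nearly $nd$ independent ways. A much smaller group of later tokens cannot monitor all of them. This bottleneck recurs at nearly logarithmically many scales, and we show that each scale costs a layer.

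## 3 The Polynomial Target and the Causal Model

### 3.1 Prompts and Decoders

**Task family.** A prompt $P$ consists of $N\ge2d$ demonstrations $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ and a query $x_q$. We absorb the normalization into the demonstrations and write $\Sigma=\sum_ix_ix_i^\top$ and $g=\sum_iy_ix_i$. After $k$ GD updates from zero with step size $\eta>0$, the prediction is

$$f(P)=x_q^\top Q(\Sigma)g,\qquad Q(\sigma)=\eta\sum_{t<k}(1-\eta\sigma)^t.\tag{1}$$

Our exact results use only that $Q$ has degree $k-1$. They also cover step-size schedules, momentum and Newton–Schulz iterates.

**Network architecture.** The demonstrations are followed by $T\ge1$ *output tokens*. The first holds $x_q$, and the others form a chain of thought. An input token starts as a position-dependent function of its input. A generated token starts as a function of the preceding token's final state. For $1\le\ell\le L$,

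$$s_i^{(\ell)}=\sum_{j\le i}\psi_{ij}^{(\ell)}\big(z_i^{(\ell-1)},z_j^{(\ell-1)}\big)\in\mathbb R^m,\qquad z_i^{(\ell)}=\phi_i^{(\ell)}\big(z_i^{(\ell-1)},s_i^{(\ell)}\big).\tag{2}$$

The prediction $F(P)$ is a coordinate of the last state. We call $m$ the *attention width*. The state dimension is unrestricted, and all maps may depend on $k,d,N$. A softmax head contributes its numerator and denominator to (2), and $\phi$ divides them.

A decoder is *smooth* on an open set of prompts if each of its maps is smooth near the arguments it receives. A *standard architecture* is a fixed finite program for (2), with variable real weights, built from arithmetic, square roots, $\exp$, $\operatorname{erf}$ and sign tests. This includes softmax, hard attention, rotary encodings, LayerNorm, ReLU, GELU and greedy decoding.

**Problem 1.** Which triples $(L,m,T)$ allow a decoder to compute $f$?

### 3.2 A Derivative Across Blocks

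Let $B_0$ be the set of output tokens. Going backward from the last demonstration, form consecutive blocks $B_1,\dots,B_L$ of sizes $n_1,\dots,n_L$. The remaining prefix is $B_{L+1}$. For perturbations $\delta_j$ of the inputs in $B_j$, put

$$\mathcal T_F(P)(\delta_1,\dots,\delta_L)=\partial_{\delta_1}\cdots\partial_{\delta_L}\nabla_{B_{L+1}}F(P).$$

Extend this map multilinearly to complex perturbations.

**Definition 2.** A multilinear map $\mathcal T$ is *$(r_1,\dots,r_L)$-degenerate* if there is a complex subspace of codimension at most $r_1$ such that, for every $\delta_1$ in it, $\mathcal T(\delta_1,\cdot)$ is $(r_2,\dots,r_L)$-degenerate. When no arguments remain, degenerate means zero.

## 4 The Depth Cost of Causal Attention

### 4.1 A Vanishing Derivative

**Lemma 3 (Decoders are degenerate).** *At every prompt where a decoder is smooth, $\mathcal T_F(P)$ is $(r_1,\dots,r_L)$-degenerate with*

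$$r_j=2Lm\,(T+n_1+\dots+n_{j-1}).\tag{3}$$

The number $r_j$ counts linear conditions that hide a perturbation of $B_j$ from the tokens after it. Appendix A.1 gives the proof.

### 4.2 Depth Required for Exact Computation

Put $D=\min(k,d)$. Padding the attention sums if necessary, assume $m\ge D$.

**Lemma 4 (GD is not degenerate).** *Let $\rho=\lceil100L^3m/D\rceil$, and suppose $T\rho^{L+2}<D$. For suitable block sizes, the prompts at which $\mathcal T_f$ is degenerate for (3) form a proper algebraic subset.*

*Proof sketch.* Degeneracy is an algebraic condition, so one complex prompt is enough. Complex demonstrations can encode a directed graph. We choose a graph of delay lines for which $\mathcal T_f$ determines a product of $L$ polynomial matrices. A dimension count shows that the product can be kept nonzero when the $j$th factor is confined to any subspace of codimension $r_j$. See Appendices A.2 and A.3. □

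**Theorem 5 (Exact computation lower bound).** *If a smooth decoder computes $f$ on a nonempty open set of prompts, then*

$$T\,\big\lceil100L^3m/D\big\rceil^{L+2}\ \ge\ D.\tag{4}$$

*Proof.* Otherwise the open set contains a prompt at which Lemmas 3 and 4 conflict. □

Softmax networks often realize polynomials only as limits in which the weights diverge. The bound persists under such limits (Appendix A.4).

**Theorem 6 (Unbounded weights).** *Fix a standard architecture that violates (4), and any prompt distribution with a density. The infimum of $\mathbb E(F-f)^2$ over all real weights is positive.*

In particular, Theorem 6 applies to Gaussian regression prompts with Gaussian label noise. Rearranging (4) gives three consequences, as $d\to\infty$.

**Corollary 7.** *Suppose $d\le k\le d^{O(1)}$ and (4) holds.*

1. *If $m\le d\log^{O(1)}d$ and $T\le d^{1-\Omega(1)}$, then $L=\Omega(\log k/\log\log k)$.*
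2. *If $L$ and $T$ are fixed, then $m=\Omega(d^{1+1/(L+2)})$.*
3. *If $L$ is fixed, $m=d^{1+o(1)}$ and $k=d$, then $T\ge k^{1-o(1)}$.*

By the third statement, one generated token per update is optimal up to a factor $k^{o(1)}$.

### 4.3 Approximation at Finite Precision

A decoder has *bandwidth $B$* if the sum in (2) takes values in a commutative semigroup with at most $2^B$ elements. Fixed-point sums and maxima are examples. The maps are now arbitrary measurable functions.

Let $C_k$ be the Chebyshev polynomial of the first kind, and put

$$\chi(\sigma)=C_k(1+k^{-2}-\sigma)/C_k(1+k^{-2}).$$

The Chebyshev step sizes for the interval $[k^{-2},2+k^{-2}]$ are the reciprocals of the roots of $\chi$. With labels $y_i=x_i^\top w^\star$, they give the endpoint $w_k=(I-\chi(\Sigma))w^\star$. Logarithms below have base two.

**Theorem 8 (Finite-precision lower bound).** *Fix $C\ge0$, and let $k=d^2$, $T=1$ and $B\le d\log^Cd$. Suppose a decoder predicts $x_q^\top w_k$ within $2^{-\log^5d}$ on every noiseless prompt with $\frac14I\preceq\Sigma\preceq2I$ and $\|w^\star\|,\|x_q\|\le1$. Then $L=\Omega_C(\log k/\log\log k)$.*

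*Proof sketch.* Each application of Cauchy–Schwarz removes one layer and takes a finite difference in one block. After $L$ applications, the network has disappeared and an oscillatory integral remains. We place eigenvalues at roots and extrema of $\chi$, so that the phase contains products of Gaussian matrices along a tree. These products are large with overwhelming probability, which makes the integral too small. See Appendix B. □

### 4.4 Exact Depth for Causal Linear Attention

Finally, consider the attention-only model of Li et al. with a causal mask:

$$z_i\leftarrow z_i+\sum_{h=1}^H\sum_{j\le i}\langle W_K^hz_j,W_Q^hz_i\rangle\,W_V^hz_j.\tag{5}$$

The weights vary with the layer, the width is unrestricted, and the readout is linear. Each token starts as a position-dependent affine function of its input. Any number of fixed workspace tokens may precede the last demonstration, which is followed by the query.

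**Theorem 9 (Causal depth complexity).** *For $2\le k\le d/2$ and $H\ge1$, the least depth at which (5) computes $f$ exactly is $\Theta(\log k+k/H)$, with absolute constants.*

The proof is in Appendix C. Without the mask, Li et al. attain depth $O(\log k)$ with three heads, wherever their workspace is placed. With the workspace first, the mask raises this to $\Theta(k)$.

| Architecture | Requirement | Conclusion |
|---|---|---|
| Any smooth decoder | Exact on an open set | Inequality (4) |
| Standard architecture, unbounded weights | Infimum of the loss is zero | Inequality (4) |
| Arbitrary maps, $d\log^{O(1)}d$ bits | Chebyshev steps, error $2^{-\log^5d}$ | $L=\Omega(\log k/\log\log k)$ |
| Causal linear attention, any width | Exact, $k\le d/2$ | $L=\Theta(\log k+k/H)$ |

Table 1: Models and accuracy requirements.

## Limitations and Scope

Inequality (4) is strongest when $k$ is at least about $d$. It gives nothing once about $d$ extra tokens follow the demonstrations. Some width restriction is necessary, since at width $O(d^2)$ one layer can collect $(\Sigma,g)$ and an arbitrary MLP can finish. We do not know whether general causal decoders attain logarithmic depth at near-linear width.

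The positive loss in Theorem 6 is not explicit, and the explicit accuracy in Theorem 8 is for Chebyshev steps. All bounds concern prescribed iterates and do not determine the depth needed for good statistical prediction.

## 5 Conclusion

At near-linear width, no choice of attention kernel, MLP or positional encoding lets a causal Transformer compute the prediction after $k$ GD updates, with $d\le k\le d^{O(1)}$, in depth $o(\log k/\log\log k)$. The obstruction is the amount that later tokens can learn about earlier ones. For attention-only linear models with few heads, causal masking requires depth proportional to the number of updates.

## A Mixed Derivatives and Exact Lower Bounds

### A.1 Hidden perturbations

*Proof of Lemma 3.* Work in the ring $\mathbb C[\varepsilon_1,\dots,\varepsilon_L]$ with $\varepsilon_c^2=0$. Smooth maps act on it through their Taylor expansions at the real base point. The coefficient of $\varepsilon_1\cdots\varepsilon_L$ in $h(P+\sum_c\varepsilon_c\delta_c)$ is $\partial_{\delta_1}\cdots\partial_{\delta_L}h(P)$.

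Let $Z_c$ list the states of $B_c$ through layer $L-1$. Let $\mathbf s\in\mathbb R^{TLm}$ list the attention sums of the output tokens. With $x_q$ fixed, their states are functions of $\mathbf s$. Hence

$$\mathbf s=\Psi_0(\mathbf s)+\sum_{c=1}^{L+1}\Psi_c(\mathbf s,Z_c),\qquad F=\Phi(\mathbf s),\tag{6}$$

where $\Psi_c$ is the contribution of $B_c$. The Jacobian $J$ of the right side of the first equation with respect to $\mathbf s$ is strictly triangular. Define the real vector $a$ by $a^\top(I-J)=\nabla\Phi^\top$ at $P$.

We add the perturbations $\varepsilon_c\delta_c$ for $c=1,\dots,L$ in order, preserving three properties.

1. The states and sums of $B_j$ lie in $\mathbb C[\varepsilon_j]$, for $1\le j\le L$.
2. The states and sums of $B_0$ keep their values at $P$.
3. The identity $a^\top(I-J)=\nabla\Phi^\top$ holds.

When $\delta_c$ is added, the blocks preceding $B_c$ are unperturbed. So the states of $B_c$ lie in $\mathbb C[\varepsilon_c]$, with $\varepsilon_c$-coefficients linear in $\delta_c$.

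Hold the later states at their current values, and require that the contribution of $B_c$ to each later attention sum be unchanged. For a receiver in $B_j$ with $1\le j<c$, the coefficients of $\varepsilon_c$ and $\varepsilon_j\varepsilon_c$ must vanish. This is $2m$ linear conditions per layer. A receiver in $B_0$ gives $m$ conditions per layer. By induction on the order of evaluation, all later states are then unchanged.

To preserve the third property, also require that $a^\top\partial_{\mathbf s}\Psi_c$ have zero $\varepsilon_c$-coefficient. This adds $TLm$ conditions, for a total of $r_c$.

Now take any $\delta_1,\dots,\delta_L$ chosen in this way, and differentiate in a direction $e$ of the prefix. Prefix states and their derivatives contain no $\varepsilon$. For $i\in B_j$ with $1\le j\le L$, we have $\partial_ez_i^{(0)}=0$. We claim that $\partial_ez_i^{(\ell)}$ has degree at most $\ell-1$ in the variables other than $\varepsilon_j$.

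By the first property, the Jacobians of $\phi_i$ involve only $\varepsilon_j$. For a sender $i'\in B_{j'}$, the Jacobians of $\psi_{ii'}$ involve only $\varepsilon_j$ and $\varepsilon_{j'}$. For a prefix sender, they involve only $\varepsilon_j$. At the first layer only prefix senders contribute. By the chain rule, each further layer adds at most one variable other than $\varepsilon_j$ to a monomial. This proves the claim.

Differentiating (6) and using the third property gives

$$\partial_eF=a^\top\sum_{c=1}^{L+1}(\partial_{Z_c}\Psi_c)\,\partial_eZ_c.$$

The last term contains no $\varepsilon$. For $c\le L$, the matrix $\partial_{Z_c}\Psi_c$ involves only $\varepsilon_c$, while $\partial_eZ_c$ has degree at most $L-2$ in the other variables. The total degree is at most $L-1$, so the coefficient of $\varepsilon_1\cdots\varepsilon_L$ vanishes. □

### A.2 Two algebraic lemmas

**Lemma 10.** *The $(r_1,\dots,r_L)$-degenerate maps form a Zariski closed set.*

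*Proof.* Use induction on $L$. Consider pairs $(W,\mathcal T)$, with $W$ in a Grassmannian, such that $\mathcal T(\delta,\cdot)$ is degenerate for every $\delta\in W$. In a local frame for $W$, this is an intersection of closed conditions. Grassmannians are projective, so the projection to $\mathcal T$ is closed. There are finitely many possible dimensions for $W$. □

Call a list of polynomials in $\mathbb C[z]$ *$s$-free* if it has no nontrivial linear relation whose coefficients are polynomials of degree less than $s$.

**Lemma 11.** *Let $v\in\mathbb C[z]^\nu$ have an $s$-free list of $c$ entries. Let $M$ range over the $2c'\times\nu$ matrices with entries of degree less than $s$.*

1. *The condition $Mv=0$ has codimension at least $2c'cs$.*
2. *Suppose $s'\ge1$ and $c's'<cs$. The set of $M$ for which $Mv$ has no $s'$-free list of $c'$ entries has codimension greater than $c'(cs-c's')$.*

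*Proof.* The linear map from a row of $M$ to the corresponding entry of $Mv$ has rank at least $cs$. This gives the first statement.

For the second, let $I$ index a maximal $s'$-free list of entries of $Mv$, so $|I|<c'$. Every row $i\notin I$ satisfies a relation

$$a_0(Mv)_i=\sum_{l\in I}a_l(Mv)_l,$$

with $a_0\ne0$ and all coefficients of degree less than $s'$. Once the rows in $I$ are fixed, this confines $(Mv)_i$ to a constructible set of dimension at most $c's'$. Row $i$ therefore lies in a set of codimension at least $cs-c's'$. There are more than $c'$ such rows and finitely many choices of $I$. □

### A.3 A nondegenerate prompt

*Proof of Lemma 4.* The entries of $\mathcal T_f(P)$ are polynomials in $P$. By Lemma 10, it is enough to find one complex prompt at which $\mathcal T_f$ is not degenerate. Degeneracy passes to restrictions, so we may also restrict each $\delta_j$ to a subspace.

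**Directed graphs as prompts.** For $V\le d/2$, map $\mathbb C^V$ into $\mathbb C^d$ by $\iota a=(a,\mathrm ia)/\sqrt2$ and $\iota'a=(a,-\mathrm ia)/\sqrt2$, padded with zeros. Then $\iota^\top\iota=0$ and $\iota'^\top\iota=I$. The two demonstrations

$$(\iota a+\iota'b)/\sqrt2,\qquad\mathrm i(\iota a-\iota'b)/\sqrt2,$$

with zero labels, add $\iota ab^\top\iota'^\top$ and its transpose to $\Sigma$.

Any $V\times V$ matrix $A$ can thus be encoded with two tokens per column, affinely in that column, so that $\Sigma\iota=\iota A$. Two more tokens $\iota g_0$ and $\mathrm i\iota g_0$, with labels $1$ and $0$, set $g=\iota g_0$ and leave $\Sigma$ unchanged. With $x_q=\iota'u$, we get $f=u^\top Q(A)g_0$. We regard $A$ as a weighted adjacency matrix.

**Parameters.** Put $c_j=T\rho^{j+1}$ for $0\le j\le L$, and $\tau_0=10Lm/\rho^2$. The hypothesis gives $T\rho^L\le\tau_0$. Choose a multiple $\tau$ of $T\rho^L$ in $[\tau_0,2\tau_0]$. Define the integers

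$$s_j=(L-j+1)\tau/c_{j-1}\qquad(1\le j\le L).$$

Then $c_{j-1}s_j-c_js_{j+1}=\tau$ for $j<L$, and $c_{L-1}s_L=\tau$.

**The graph.** Edges have weight one unless specified otherwise.

- Level $0$ is a directed path on $L\tau$ vertices, and $g_0$ indicates its first vertex. Its $c_0$ *ports* are the vertices at distances $0,s_1,\dots,(c_0-1)s_1$ from that vertex.
- Level $j$, for $1\le j\le L$, consists of $2c_j$ directed paths with $s_j$ vertices each. Their last vertices are its ports.
- There are $2L\tau$ sinks, with loops of weights $\theta_1,\dots,\theta_{2L\tau}$. The vector $u$ indicates the sinks.

Block $B_j$ encodes variable edges from the ports of level $j-1$ to all vertices of level $j$. It uses two tokens per port, so $n_j\le4c_{j-1}$. The prefix encodes the fixed edges, $g_0$, and variable edges from the ports of level $L$ to the sinks. All variable weights are zero at the base prompt.

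Since $\rho\ge100$, the number of vertices is

$$V=3L\tau+\rho L(L+1)\tau\le2.5\rho L^2\tau\le50L^3m/\rho\le D/2.$$

Also $\sum_jn_j\le5T\rho^L\le V$. At most $3V+2\le N$ tokens are used, and the rest of the prefix is zero. The codimensions in (3) satisfy

$$r_j\le10LmT\rho^{j-1}\le c_j\tau.\tag{7}$$

**The derivative.** Record a perturbation of $B_j$ as a polynomial matrix $M_j(z)$ of degree less than $s_j$. Its rows are indexed by the ports of level $j$ and its columns by those of level $j-1$. An edge entering $a$ steps before a port supplies the coefficient of $z^a$. Put

$$v_0=(z^{as_1})_{0\le a<c_0},\qquad v_j=M_jv_{j-1}.$$

The coefficient of $z^{c-L-1}$ in $(v_L)_i$ is the total weight of the paths with $c$ vertices from the first vertex to port $i$ of level $L$. Every such path has $c\le L\tau+\sum_js_j\le2L\tau\le k-1$.

Write $Q(\sigma)=\sum_lQ_l\sigma^l$ and

$$h_c(\theta)=\sum_{l\ge c}Q_l\theta^{l-c}.\tag{8}$$

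On this family, $f$ is multilinear in $M_1,\dots,M_L$ and the sink edges. So the entry of $\mathcal T_f(M_1,\dots,M_L)$ for the edge from port $i$ to sink $b$ is

$$\sum_ch_c(\theta_b)\,[z^{c-L-1}](v_L)_i.$$

The polynomials $h_1,\dots,h_{2L\tau}$ have distinct degrees $k-1-c\ge0$. We can therefore choose the $\theta_b$ to make $(h_c(\theta_b))$ invertible. Then $v_L\ne0$ implies $\mathcal T_f(M_1,\dots,M_L)\ne0$.

**Avoiding the subspaces.** Suppose that subspaces of codimension at most $r_1,\dots,r_L$ are presented in order, each depending on the earlier choices. The $c_0$ entries of $v_0$ are $s_1$-free. For $j<L$, Lemma 11 and (7) let us choose $M_j$ in the $j$th subspace so that $v_j$ has an $s_{j+1}$-free list of $c_j$ entries. At the last step, $M_Lv_{L-1}=0$ has codimension at least $2c_L\tau>r_L$. We can thus arrange $v_L\ne0$, so $\mathcal T_f$ is not degenerate. □

### A.4 Unbounded weights

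*Proof of Theorem 6.* A standard architecture is definable, jointly in the prompt and weights, in the o-minimal Pfaffian closure of the real field [Speissegger, 1999]. We use two consequences of cell decomposition [van den Dries, 1998].

First, for fixed weights, all sign tests are locally constant outside a closed definable null set. Freezing them gives a smooth decoder of the same size, so Lemma 3 applies outside that set.

Second, let a function $h$ and a set $G$ range over fixed definable families. On each coordinate line, $G$ splits into a uniformly bounded number of points and intervals on which $h$ is differentiable and monotone. If $G$ lies in a fixed cube and $|h|\le\epsilon$ on $G$, this gives $\int_G|\partial_ih|=O(\epsilon)$. Hence $|\partial_ih|\le\sqrt\epsilon$ outside a subset of $G$ of volume $O(\sqrt\epsilon)$. The derivative and the remaining set again range over fixed definable families, so the argument can be iterated.

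Suppose the loss tends to zero along a sequence $F_n$. Since the distribution has a density, there are a cube and $\epsilon_n\to0$ such that the sets $\{|F_n-f|\le\epsilon_n\}$ in that cube have volume bounded below. After removing volume $o(1)$, the decoders are smooth on these sets and all derivatives of $F_n-f$ through order $L+1$ are uniformly $o(1)$.

Also remove a sufficiently small fixed neighborhood of the algebraic set in Lemma 4. Choose points $P_n$ in what remains, and pass to a subsequence converging to $P$. The degenerate maps $\mathcal T_{F_n}(P_n)$ converge to the nondegenerate map $\mathcal T_f(P)$. This contradicts Lemma 10. □

## B The Finite-Precision Lower Bound

We prove Theorem 8. Take $d$ large, assume $B\ge d$, and put

$$b=\lceil\log^2d\rceil,\qquad\rho=\lceil\log^{C+7}d\rceil,\qquad\nu_j=2\rho^{j+1}.$$

Suppose for a contradiction that $\rho^L\le\sqrt d$. Then $L=o(\log d)$. Let $\Pi$ be the largest multiple of $\rho^L$ with $5Lb\rho\Pi\le d$, so $\Pi\ge d/(10Lb\rho)$.

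### B.1 A tree of frequencies

In $[1/2,3/2]$, consecutive roots of $\chi$ are between $1/k$ and $\pi/k$ apart. The same holds for its extrema, where $|\chi|\ge1/3$. Within complex distance $k^{-2}$ of this interval, $|\chi|=O(1)$.

Take a forest of complete $\rho$-ary trees with $\Pi$ leaves at level $0$ and roots at level $L$. Give each node at level $j$ an interval of length $\ell_j=(50b\rho)^j\cdot400b/k$. Place the intervals of its children side by side at its center. The root intervals have total length $400b\Pi(50b)^L/k<1$, so they fit disjointly in $[1/2,3/2]$.

For a node $a$ at level $j$ with center $c_a$, choose a set $\Lambda_a$ of $b$ roots of $\chi$ in $[c_a+\ell_j/20,c_a+\ell_j/10]$. These sets are pairwise disjoint. Identify each leaf with an extremum $\theta$ within $\ell_0/(100b)$ of its center. Put

$$\varphi_a(z)=\prod_{\lambda\in\Lambda_a}\frac{c_a-\lambda}{z-\lambda}.$$

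Its residues have modulus at most $k^b$. If a leaf $\theta$ descends from $a$, then $|\theta-c_a|\le\ell_j/(100b)$, and so $1/2\le|\varphi_a(\theta)|\le2$. For every other leaf, $|\varphi_a(\theta)|\le4^{-b}$.

### B.2 The prompt distribution

Give each node $a$ at level $j\ge1$ an independent standard Gaussian $\nu_j\times\nu_{j-1}$ matrix $M_a$. For a leaf, let $M_\theta$ be a standard basis vector of $\mathbb R^{\nu_0}$, distinct from those of its siblings. Also give each leaf an independent standard Gaussian vector $E_\theta\in\mathbb R^{\nu_L}$.

For $0\le j\le L$, let the coordinate space $U_j$ contain one copy of $\mathbb R^{\nu_j}$ for each node $a$ at level $j$ and each $\lambda\in\Lambda_a$. A diagonal matrix $A$ acts on that copy as $\lambda$. The space $U_{L+1}$ has one coordinate for each leaf $\theta$, on which $A$ acts as $\theta$. The total dimension is $(L+1)2b\rho\Pi+\Pi\le d$. Let $A$ be the identity on the unused coordinates.

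Let $P_j:U_j\to\mathbb R^{\nu_j}$ add the copies. Let $Y_j$ be the matrix with values in $U_j$ whose $(a,\lambda)$ block is $\operatorname{res}_\lambda(\varphi_a)M_a$. By partial fractions,

$$P_j(z-A)^{-1}Y_j=G_j(z):=\sum_{a\text{ at level }j}\varphi_a(z)M_a.$$

Let $Y_{L+1}:\mathbb R^{\nu_L}\to U_{L+1}$ have rows $E_\theta^\top$. Extend all these matrices by zero to $\mathbb R^d$, and put $\gamma=2^{-\log^4d}$.

For $1\le j\le L+1$, block $B_j$ contains the $\nu_{j-1}$ rows of $\gamma(P_{j-1}+Y_j^\top)$. The prefix also contains the rows of $A^{1/2}$ and zero padding. Set $w^\star=\gamma Y_0$, and let $x_q$ be $\gamma$ times the indicator of $U_{L+1}$. Both vectors are deterministic.

Write $X_j$ for the Gaussian entries in $B_j$. They determine its inputs and labels. Call the entries *bounded* if they have modulus at most $d^2$. This fails with probability at most $e^{-d^4/3}$. Bounded entries give a prompt satisfying the hypotheses of the theorem.

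Expand $f=-x_q^\top\chi(\Sigma)w^\star$ by the Cauchy integral formula and the resolvent series around $A$. Use a contour at distance $k^{-2}$ from $[1/2,3/2]$. Each factor $\Sigma-A$ raises the level by at most one, and does so through $\gamma^2Y_jP_{j-1}$. The first nonzero term therefore has $L+1$ such factors. Its poles in the sets $\Lambda_a$ are simple and are cancelled by $\chi$. We obtain

$$f=-\gamma^{2L+4}\Big(\sum_\theta\chi(\theta)E_\theta^\top G_L(\theta)\cdots G_0(\theta)+\mathcal E\Big).\tag{9}$$

For complex entries of modulus at most $3d^2$, we have $\|\Sigma-A\|\le\gamma^22^{O(\log^3d)}$. Summing the remaining terms of the series gives $|\mathcal E|\le\gamma^22^{O(L\log^3d)}\le\gamma$ on this domain.

### B.3 Products of differences stay large

Take independent copies $X_j'$ for $1\le j\le L$. For a leaf $\theta$ with ancestor $a$ at level $j$, put

$$v_0(\theta)=M_\theta,\qquad v_j(\theta)=(M_a-M_a')v_{j-1}(\theta).$$

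Order the leaves once and for all, and say that all survive level $0$. At level $j\ge1$, group the survivors of level $j-1$ by their ancestor at level $\min(j+1,L)$. A leaf survives level $j$ if $v_j(\theta)$ has distance at least one from the span of the earlier vectors in its group.

Fix any values of the first $j-1$ pairs, and reveal the vectors $v_j(\theta)$ of the survivors in order. Each $v_{j-1}(\theta)$ has distance at least one from the span of the vectors to which the same matrix $M_a-M_a'$ has already been applied. Given the past, $v_j(\theta)$ is therefore an isotropic Gaussian of variance at least two.

Its predecessors in the group span at most $\nu_j/2$ dimensions. In each orthogonal direction, the probability of lying in $[-1,1]$ is at most $\pi^{-1/2}<e^{-1/2}$. So the leaf is lost with conditional probability at most $e^{-\nu_j/4}$.

Call $(X_j,X_j')$ *good* if its entries are bounded and at most $\Pi/(2L)$ leaves are lost at level $j$. For every history, a union bound over sets of lost leaves gives

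$$\Pr[\text{not good}]\le2^\Pi e^{-\nu_j\Pi/(8L)}+2e^{-d^4/3}\le2^{-11L^2B\rho^{j-1}}.\tag{10}$$

Here we used $\nu_j\Pi/(8L)\ge\rho^jd/(40L^2b)$ and $\rho d/(L^4bB)\to\infty$.

Put $f_1=f$ and $f_{j+1}=f_j(X_j,\cdot)-f_j(X_j',\cdot)$. Let $\Omega=d^5\gamma^{-2L-4}$.

**Lemma 12.** *If all $L$ pairs are good, then $|\mathbb E_{X_{L+1}}e^{\mathrm i\Omega f_{L+1}}|\le e^{-d^4/4}$.*

*Proof.* Some leaf $\theta$ survives, so some coordinate of $v_L(\theta)$ has modulus at least $d^{-1/2}$. Let $t$ be the corresponding coordinate of $E_\theta$.

Taking differences replaces each random $M_a$ in the main term of (9) by $M_a-M_a'$. In the coefficient of $t$, the ancestors of $\theta$ contribute at least $2^{-L-1}d^{-1/2}/3\ge2/d$ in modulus. All other choices of nodes contribute at most $d^{O(L)}4^{-b}$ in total. Cauchy's estimate bounds the derivative of the remainder.

Fix bounded values of the other entries. Then $\Omega\operatorname{Re}\partial_tf_{L+1}$ has constant sign and modulus at least $d^4$ for complex $|t|\le2d^2$. Shift the integration segment $[-d^2,d^2]$ by $\pm\mathrm i$, according to that sign. On the shifted segment, $|e^{\mathrm i\Omega f_{L+1}}|\le e^{-d^4}$. On the vertical sides, it is at most one and the Gaussian density is $O(e^{-d^4/2})$. Unbounded entries contribute at most $e^{-d^4/3}$. □

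### B.4 Removing the layers

A *cell of depth $\ell$* on blocks $j,\dots,L+1$ is an intersection of events, one for each block, each determined by that block's states through layer $\ell$. The only cell of depth $-1$ is the whole space.

Let $\omega_j$ be the supremum of $|\mathbb E\,e^{\mathrm i\Omega f_j}1_{\mathcal C}|$ over histories of $j-1$ good pairs and cells $\mathcal C$ of depth $L-j$ on blocks $j,\dots,L+1$. We claim that

$$\omega_j\ge2^{-5L^2B\rho^{j-1}}\qquad(1\le j\le L+1).\tag{11}$$

Fix the partial sum that the query receives from each block at each layer. This determines the query's states. Whether a block supplies the prescribed sums then depends only on its own states through layer $L-1$. So these choices partition the inputs into at most $2^{L(L+1)B}$ cells of depth $L-1$, and $F$ is constant on each.

Since $\Omega\,2^{-\log^5d}=o(1)$, the accuracy assumption gives $|\mathbb E\,e^{\mathrm i\Omega(f-F)}|\ge1/2$. This proves (11) for $j=1$.

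For the induction step, write $\mathcal C=\mathcal C_j\cap\mathcal C'$, where $\mathcal C_j$ is the event for $B_j$. By causality, $\mathcal C'$ does not depend on $X_j$. Cauchy–Schwarz gives

$$\big|\mathbb E\,e^{\mathrm i\Omega f_j}1_{\mathcal C}\big|^2\le\mathbb E_{X_j,X_j'}\Big|\mathbb E_{X_{>j}}e^{\mathrm i\Omega f_{j+1}}1_{\mathcal C_j}(X_j,X_{>j})1_{\mathcal C_j}(X_j',X_{>j})\Big|.$$

For a fixed pair, specify the partial sums that both copies of $B_j$ receive from each preceding block, through layer $L-j$. Each copy has $2\rho^j$ tokens, so this takes at most $4L^2B\rho^j$ bits. Each specification determines both indicators and defines a cell of depth $L-j-1$. By (10),

$$\omega_j^2\le2^{-11L^2B\rho^{j-1}}+2^{4L^2B\rho^j}\omega_{j+1}.$$

As $\rho\ge11$, this proves (11). In particular $\omega_{L+1}\ge2^{-d^2}$, which contradicts Lemma 12. Hence $\rho^L>\sqrt d$, and Theorem 8 follows. □

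## C Causal Linear Attention

### C.1 The lower bound in Theorem 9

A layer of (5) at most triples degree, and $f$ has degree $2k+1$. As in Li et al., this gives $3^L\ge2k+1$. We show in addition that $6LH\ge n$, where $n=k-1$.

Fix all inputs except $\xi=(x_N,x_q)$, with $y_N=0$. Let $\alpha\in\mathbb R^{3LH}$ list the attention scores among the last two tokens. Attention to the fixed tokens is linear in the receiver's state. If $\alpha$ is treated as a free parameter, the last two states are therefore affine in $\xi$.

The network thus has the form $\alpha=G(\xi,\alpha)$ and $F=\Phi(\xi,\alpha)$. Both $G$ and $\Phi$ have degree at most two in $\xi$, and $\partial_\alpha G$ is strictly triangular. Put

$$\mathcal L(\xi,\alpha,a)=\Phi+a^\top(G-\alpha).$$

For each $\xi$, this function has a unique stationary point $\zeta(\xi)=(\alpha,a)$. It depends smoothly on $\xi$, and $\mathcal L(\xi,\zeta(\xi))=F(\xi)$.

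Let $W$ be the kernel of the derivative of $\zeta$ at zero. Its codimension is some $r\le6LH$. For $\xi\in W$, we have $\zeta(\xi)-\zeta(0)=O(\|\xi\|^2)$. Stationarity then gives

$$F(\xi)=\mathcal L(\xi,\zeta(0))+O(\|\xi\|^4).$$

The first term is quadratic, so the cubic part of $F$ vanishes on $W$.

With $h_c$ as in (8), the divided difference of $Q$ is $Q[\lambda,\mu]=\sum_{c=1}^nh_c(\lambda)\mu^{c-1}$. Both families of polynomials are independent. We can therefore choose positive numbers $\lambda_i,\mu_j$ that make the $n\times n$ matrix $\Gamma=(Q[\lambda_i,\mu_j])$ invertible.

Work in $2n\le d$ coordinates. Let the earlier demonstrations give covariance $\operatorname{diag}(\lambda,\mu)$ and $g=(0,\mathbf 1)$. Restrict to $x_N=(v,\Gamma^{-1}w)$ and $x_q=(u,0)$. The cubic part of $f$ is then $\sum_{i=1}^nu_iv_iw_i$. The complex zero set of its gradient has codimension $2n$.

A cubic form that vanishes on a subspace of codimension at most $r$ is a sum of $r$ products of a linear and a quadratic form. Its gradient vanishes on the common zero set of these forms, a cone of codimension at most $2r$. Hence $r\ge n$. □

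### C.2 The matching construction

Include one-hot positions in the embedding. A head can then apply any linear map to a token's own state, or copy from the preceding token.

For a demonstration put $u_i=(x_i,0)$ and $v_i=(x_i,y_i)$. Set both to zero at the query, which keeps $x_q$ in separate coordinates. Let $A_i=\sum_{j\le i}u_jv_j^\top$. For $a\ge1$, we have $A_N^ae_{d+1}=(\Sigma^{a-1}g,0)$.

Suppose that every token stores

$$u_{i,a}=A_i^au_i,\qquad v_{i,a}=(A_{i-1}^\top)^av_i\qquad(0\le a<h).$$

This holds initially with $h=1$. Telescoping $A_j^t-A_{j-1}^t$ gives, for $1\le t\le h$,

$$A_i^tr=\sum_{a<t}\sum_{j\le i}u_{j,t-1-a}\langle v_{j,a},r\rangle.\tag{12}$$

Use one head for each $a<h$, with a value map that writes to a separate block for each $t$. One layer then computes all the vectors in (12).

Taking $r=u_{i,h-1}$ extends the first stored list to length $2h$. The transposed identity extends the second list. Its sum is over $j<i$, which we obtain by first copying both lists forward by one position. So a constant number of layers with at most $h$ heads doubles $h$.

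Stop at the largest power of two $h\le\min(H,k)$. Starting from $r=e_{d+1}$, the query repeatedly applies (12), adds the required linear combination to an accumulator, and replaces $r$ by $A_N^hr$. After $O(k/h)$ layers it holds $Q(\Sigma)g$. The accumulator is zero at every other token, so one more head forms its inner product with $x_q$. The total depth is $O(\log k+k/H)$. □
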